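# A SHORT PROOF OF YUAN'S IDENTIFIABILITY THEOREM FOR ADDITIVE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yuan (2011) showed that an additive index model is identifiable if its projection indices are linearly independent, at most one ridge function is quadratic, and at most one is linear, with an index orthogonal to the others. His proof combines a theorem of Khatri and Rao on functional equations with an induction on the number of terms. We give a direct proof that needs neither. A single mixed difference reduces two competing representations to one term each, and the theorem follows from the characterization of polynomials by their differences, which we also prove. No derivatives are used. The ridge functions are taken to be measurable and the domain open and connected, and examples show that neither measurability nor connectedness can be omitted.

*Key words and phrases:* Additive index model, finite difference, identifiability, projection pursuit regression, ridge function.

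## 1. Introduction

The additive index model, which underlies projection pursuit regression (Friedman and Stuetzle (1981)), expresses a regression function of $\mathbf{x}\in\mathbf{R}^p$ as

$$f(\mathbf{x})=\mu+h_1(\alpha_1'\mathbf{x})+\ldots+h_q(\alpha_q'\mathbf{x}). \tag{1.1}$$

We adopt the usual normalization throughout. Each ridge function $h_j$ vanishes at zero but not identically, and each projection index $\alpha_j$ is a unit vector whose first nonzero entry is positive.

Yuan (2011) proved that the terms of (1.1) are determined by $f$ under three conditions: the indices are linearly independent, at most one ridge function is quadratic, and at most one is linear, with an index orthogonal to the rest. The result has been used or adapted by Chen and Samworth (2016), Yang, Zhang and Sudjianto (2019), and Ju, Park and Tarpey (2024). Its proof changes coordinates and proceeds by induction on $q$. The base case rests on Cauchy's equation. The inductive step rests on a theorem of Khatri and Rao (1968), quoted without proof, that supplies the crucial bound of two on the degree of certain polynomials. We know of no other proof at this level of generality.

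Two methods for neighboring problems are close to ours. The first is elimination by finite differences. It is classical in the theory of the Darmois–Skitovich theorem (Kagan, Linnik and Rao (1973)) and in the study of ridge functions (Diaconis and Shahshahani (1984); Pinkus (2013)). Forré (2026) gives a self-contained account for independent component analysis (ICA). Eliminating terms one by one gives a degree bound that grows with their number. In ICA, Marcinkiewicz's theorem then lowers the bound to two, but that theorem does not apply to regression functions.

The second method examines the Hessian (Lin (1998); Theis (2004); Fornasier, Vybíral and Daubechies (2018); Hyvärinen, Khemakhem and Monti (2023)). It gives short identifiability proofs for ICA. It also requires second derivatives, which Yuan's theorem does not assume.

We borrow the differences from the first method and the use of second-order information from the second. The simplification lies in taking one direction from *each* of the two representations being compared. Let the second have indices $\beta_k$ and ridge functions $g_k$. Take $u$ orthogonal to all the $\alpha$'s except $\alpha_j$, and $v$ orthogonal to all the $\beta$'s except $\beta_k$, with $\alpha_j'u=\beta_k'v=1$. Differencing along $u$ and $v$ leaves one term on each side, however many there were at the start. For smooth functions the corresponding identity is

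$$(\alpha_j'v)\,h_j''(\alpha_j'\mathbf{x})=(\beta_k'u)\,g_k''(\beta_k'\mathbf{x}). \tag{1.2}$$

Unless $\alpha_j$ and $\beta_k$ are parallel, both sides must be constant. This explains the special role of quadratics, and its finite difference form replaces both the Khatri–Rao theorem and the induction.

Section 2 states the theorem, along with Yuan's companion result for an unrestricted quadratic part. Section 3 notes a consequence for additive models, and Section 4 contains the proofs.

## 2. Identifiability

Let $O\subset\mathbf{R}^p$ be a connected open set containing the origin. A ridge function with index $\alpha$ is regarded as a measurable real function on the open interval $\alpha'O=\{\alpha'\mathbf{x}:\mathbf{x}\in O\}$, since its other values do not enter the model. It is *linear* or *quadratic* if it is a polynomial of degree exactly one or exactly two on that interval. Consider two normalized representations of one function:

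$$\mu+\sum_{j=1}^q h_j(\alpha_j'\mathbf{x})=\nu+\sum_{k=1}^l g_k(\beta_k'\mathbf{x}),\qquad \mathbf{x}\in O. \tag{2.1}$$

**Theorem 1** (Yuan (2011)). *Let* (2.1) *hold on the connected open set $O$ with measurable ridge functions. Suppose that in each of the two representations*

(I) *no more than one ridge function is linear, and the index of a linear one is orthogonal to the other indices;*

(II) *no more than one ridge function is quadratic;*

(III) *the indices are linearly independent.*

*Then $\mu=\nu$, $q=l$ and, after relabeling, $\alpha_j=\beta_j$ and $h_j=g_j$ for every $j$.*

Yuan (2011) explains why (I)–(III) are needed. He leaves regularity and connectedness implicit, although the work of Khatri and Rao (1968) on which he relies concerns continuous functions. The statement is false if either convention is simply dropped.

First, let $\phi$ be a nonmeasurable solution of $\phi(s+t)=\phi(s)+\phi(t)$, and put $\beta=(1,1)'/\sqrt2$. Both sides of

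$$\phi(x_1)+\phi(x_2)=\phi(\sqrt2\,\beta'\mathbf{x})$$

satisfy (I)–(III), yet they have different numbers of terms. Measurability costs nothing in regression. Under (III), each $h_j$ is locally, up to a constant, the restriction of $f$ to a line, so it is Borel whenever $f$ is.

Second, let $O=(-1,1)^2\cup(2,3)^2$, and let $\chi$ be the indicator of $(2,3)$. On this disconnected set,

$$x_1^3+x_2^3=\{x_1^3+\chi(x_1)\}+\{x_2^3-\chi(x_2)\},$$

so the ridge functions are not determined.

The identity that proves Theorem 1 also gives Theorem 2 of Yuan (2011), in the following form.

**Theorem 2.** *Let $P$ and $Q$ be polynomials of degree at most two on $\mathbf{R}^p$, and let*

$$P(\mathbf{x})+\sum_{j=1}^q h_j(\alpha_j'\mathbf{x})=Q(\mathbf{x})+\sum_{k=1}^l g_k(\beta_k'\mathbf{x}) \tag{2.2}$$

*hold on the connected open set $O$. Suppose that both sides satisfy* (III), *that the ridge functions are measurable, and that none is a polynomial of degree at most two. Then $q=l$ and, after relabeling, $\alpha_j=\beta_j$ and $h_j-g_j$ is a polynomial of degree at most two for every $j$. If, in addition, all ridge functions have vanishing first and second derivatives at zero, then $h_j=g_j$ and $P=Q$.*

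## 3. Application

Yuan (2011) proposes checking additivity by fitting (1.1) and comparing the indices with the coordinate vectors. Theorem 2 shows which indices can be used for this comparison when (I) or (II) is in doubt.

Suppose that $f(\mathbf{x})=f_1(x_1)+\ldots+f_p(x_p)$ on $O$ with measurable components, and take any representation (1.1) of $f$ that has measurable ridge functions and satisfies (III). On each side, collect the polynomial terms of degree at most two into a single polynomial. By Theorem 2, every remaining index is a coordinate vector. This need not hold for the indices of quadratic terms, as $x_1^2+x_2^2=(x_1+x_2)^2/2+(x_1-x_2)^2/2$ shows.

## 4. Proof

### 4.1. Auxiliary lemma

For a function $F$ of one or several variables, write $\Delta_vF(x)=F(x+v)-F(x)$. These operators commute, and

$$\Delta_v\{h(\alpha'\mathbf{x})\}=(\Delta_{\alpha'v}h)(\alpha'\mathbf{x}), \tag{4.1}$$

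which is zero if $\alpha'v=0$.

Since a step may leave the domain, identities between differences are read locally. That is, for each point of the domain there is a $\delta>0$ such that the identity holds within distance $\delta$ of the point, for all step sizes $r,s,t,\ldots$ in $(-\delta,\delta)$. Such an identity can be differenced again, and its steps can be rescaled by nonzero constants. If it involves $\mathbf{x}\in O$ only through $\alpha'\mathbf{x}$, it holds in the same sense on $\alpha'O$, because $\mathbf{x}\mapsto\alpha'\mathbf{x}$ is an open map.

We need one classical fact about functions of one variable, which goes back to Fréchet (1909) in the continuous case.

**Lemma 1.** *Let $n\ge1$. A measurable function $h$ on an open interval is a polynomial of degree less than $n$ if and only if $\Delta_{s_1}\cdots\Delta_{s_n}h=0$.*

**Proof.** Differencing lowers the degree of a polynomial, which gives necessity. Conversely, taking equal steps, we find around each point an open interval $J$ and a $\delta>0$ such that

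$$h(y)=\sum_{i=1}^n(-1)^{i+1}\binom ni h(y+it),\qquad y\in J,\ |t|<\delta. \tag{4.2}$$

We first check that $h$ is continuous. By Lusin's theorem, the translates $\phi(\cdot+\epsilon)$ of a measurable function tend to $\phi$ in measure on bounded intervals as $\epsilon\to0$. So if $y_m\to y$ in $J$, the right side of (4.2) at $y_m$, as a function of $t$, converges in measure to the right side at $y$. These functions of $t$ are the constants $h(y_m)$ and $h(y)$. Hence $h(y_m)\to h(y)$.

For large $N$, interpolate $h$ at $n$ consecutive points of the grid $J\cap2^{-N}\mathbf{Z}$ by a polynomial of degree less than $n$. This polynomial also obeys the recurrence (4.2), so it agrees with $h$ on the whole grid. The grids are nested, so it does not depend on $N$, and by continuity it equals $h$ on $J$. Polynomials obtained on overlapping intervals coincide, so one polynomial serves throughout. ∎

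### 4.2. Proof of Theorem 1

Evaluating (2.1) at the origin gives $\mu=\nu$. Extend $\beta_1,\ldots,\beta_l$ to a basis $\beta_1,\ldots,\beta_p$ of $\mathbf{R}^p$, and put $g_k=0$ for $k>l$. By (III), there are vectors $u_1,\ldots,u_q$ and $v_1,\ldots,v_p$ with $\alpha_i'u_j=\delta_{ij}$ and $\beta_i'v_k=\delta_{ik}$.

Apply $\Delta_{su_j}\Delta_{tv_k}$ to (2.1). By (4.1), the first operator removes every term on the left but the $j$th, and the second removes every term on the right but the $k$th. Thus

$$(\Delta_s\Delta_{ct}h_j)(\alpha_j'\mathbf{x})=(\Delta_{ds}\Delta_tg_k)(\beta_k'\mathbf{x}),\qquad c=\alpha_j'v_k,\quad d=\beta_k'u_j. \tag{4.3}$$

*The nonlinear terms have the same indices.* Fix $j$ with $h_j$ nonlinear, and let $K=\{k:\alpha_j'v_k\ne0\}$, so that

$$\alpha_j=\sum_{k\in K}(\alpha_j'v_k)\beta_k.$$

For $k\in K$ we have $c\neq0$, so by Lemma 1 the left side of (4.3) does not vanish identically. Hence $d\ne0$, and $g_k$ is neither zero nor linear. In particular, $k\le l$.

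Suppose that $K$ has at least two elements. Then $\alpha_j$ is parallel to no $\beta_k$, so for each $k\in K$ there is a $w$ with $\alpha_j'w=0$ and $\beta_k'w=1$. Applying $\Delta_{rw}$ to (4.3) gives

$$0=\Delta_r\Delta_{ds}\Delta_tg_k.$$

By Lemma 1, $g_k$ is then quadratic for every $k\in K$, contrary to (II). So $K$ has a single element $k$, and the normalization gives $\alpha_j=\beta_k$, with $g_k$ nonlinear.

The same argument applies with the two representations exchanged. We may therefore label the nonlinear terms $1,\ldots,m$ on both sides, with $\alpha_j=\beta_j$ for $j\le m$.

*All terms agree.* Write the linear terms on the left and right of (2.1) as $a'\mathbf{x}$ and $b'\mathbf{x}$, using the zero vector for an absent term. Then

$$\sum_{j=1}^m(h_j-g_j)(\alpha_j'\mathbf{x})=(b-a)'\mathbf{x}. \tag{4.4}$$

By (I), $b-a$ is orthogonal to $\alpha_1,\ldots,\alpha_m$. Applying $\Delta_{t(b-a)}$ to (4.4) gives $0=t\|b-a\|^2$, so $a=b$. Thus either neither side has a linear term, or both have one, with the same normalized index and the same slope. In particular, $q=l$.

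Finally, applying $\Delta_{su_j}$ to (4.4) gives $\Delta_s(h_j-g_j)=0$ for $j\le m$. Hence $h_j-g_j$ is constant, and it vanishes at zero. ∎

### 4.3. Proof of Theorem 2

Extend the $\beta$'s and choose $u_j$ and $v_k$ as above. Second differences of $P$ and $Q$ do not depend on $\mathbf{x}$, so (4.3) holds up to an added term that is free of $\mathbf{x}$.

Given $j$, choose $k$ with $c=\alpha_j'v_k\ne0$. If $k>l$, put $w=\alpha_j$. If $k\le l$ and $\beta_k\ne\alpha_j$, choose $w$ with $\alpha_j'w=1$ and $\beta_k'w=0$. In either case, applying $\Delta_{rw}$ gives $\Delta_r\Delta_s\Delta_{ct}h_j=0$. By Lemma 1, $h_j$ is then a polynomial of degree at most two, which is excluded. Hence $\alpha_j=\beta_k$ for some $k\le l$. By symmetry, $q=l$ and we may take $\alpha_j=\beta_j$ for all $j$.

Differencing (2.2) three times along $u_j$ now gives $\Delta_r\Delta_s\Delta_t(h_j-g_j)=0$, so $h_j-g_j$ is a polynomial of degree at most two. Under the additional condition, its value and first two derivatives vanish at zero. Then $h_j=g_j$ for all $j$, and $P=Q$ follows from (2.2). ∎
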